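\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\setlist[enumerate]{leftmargin=*,label=(\arabic*)}

\title{Root Causal Inference from Single Cell RNA Sequencing\\ with Unobserved and Arbitrarily Dependent Efficiencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single cell RNA sequencing multiplies all expression levels in a cell by a common efficiency and then reports Poisson counts. Strobl (2023) showed that oracles can recover a latent causal model with gamma errors from such counts when the efficiency of every cell is observed. We prove that the counts alone suffice. The efficiency may be unobserved, follow any distribution, and depend arbitrarily on the expression levels. The counts identify the causal graph and the signs of its edges at every parameter value. They also identify all parameters up to the unit of expression, except in one explicit family of star graphs where a single shape parameter takes exactly two values. We then give a consistent estimator that uses no oracles. Patient-specific root causal contributions are identified as well, provided that the graph has an edge and the model lies outside the exceptional family.
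\end{abstract}

\section{Introduction}

Root causal inference traces a disease back to the perturbations that started it. Single cell RNA sequencing (scRNA-seq) offers thousands of cells per patient for this purpose, but it records expression indirectly. Each count is roughly Poisson, with mean equal to the true expression level times a cell-specific \textit{efficiency} $C$.

Strobl \cite{Strobl23} proposed a negative binomial causal model for these data. The main theorem of that work states that an algorithm called Recover Parameters (RP) finds the model parameters when supplied with regression and goodness of fit oracles. RP takes $C$ as an input and resamples it independently of the expression levels.

Investigators rarely know $C$. Many experiments include no spike-ins, and the usual substitute, the library size, mixes the efficiency with the total RNA content of the cell. The efficiency may also vary with the state of the cell. An unobserved $C$ therefore affects every count and can itself depend on every gene. It can erase all information about the total expression in a cell, even though the causal mechanisms act on absolute levels.

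\begin{tcolorbox}[breakable,enhanced,frame hidden]
We show that the model remains identifiable with no assumption on $C$ beyond positivity:
\begin{enumerate}
\item We determine exactly which parameter values can generate the same counts. The signed causal graph is always unique. The parameters are unique up to units and one explicit two-fold exception (Theorem \ref{thm:id}).
\item We construct a consistent estimator that needs neither oracles nor $C$ (Theorem \ref{thm:est}).
\item We identify patient-specific root causal contributions from the counts and the diagnosis (Theorem \ref{thm:root}).
\end{enumerate}
\end{tcolorbox}
\noindent These results require no interventions, sparsity, faithfulness or genericity. The first two hold for every graph on two or more genes, even with a single patient.

\section{Background}

\subsection{Structural Equations}

A structural equation model (SEM) writes each variable as a function of its parents in a directed acyclic graph (DAG) and of its own independent error term. We label the vertices $1,\dots,p$. A \textit{root} has no parents, a \textit{terminal} vertex has no children, and an \textit{isolated} vertex has neither. Our edges carry non-zero real weights. The \textit{signed graph} is the DAG together with the signs of those weights.

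\subsection{Related Work}

One line of work identifies DAGs over directly observed variables. Examples include post non-linear models \cite{Zhang09}, count models with quadratic variance functions \cite{Park18} and Poisson thinning models \cite{Gao26}. These results have no measurement layer.

A second line adds that layer. Saeed et al.\ \cite{Saeed20} recover a latent Markov equivalence class when the measurement process is known. Strobl \cite{Strobl23}, whose model we adopt, recovers the full DAG with an overdispersion argument that conditions on $C$. Zhang and Li \cite{Zhang26} identify a latent linear Gaussian DAG from Poisson counts and allow latent confounding, which we do not allow among the genes. They however need an intervention on every gene, and their size factor is observed and independent of expression. Moran and Krishnan \cite{Moran26} similarly assume known library sizes to identify a negative binomial factor model, and they leave the latent case open.

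A third line studies compositional data, where the total is lost \cite{Aitchison82}. Absolute quantities are then only partially identified in general \cite{Nixon22}, and covariance recovery relies on sparsity \cite{Cao19}. CoLaDAG \cite{Chen26} fits a DAG to log-ratios but makes no claim to identify the DAG over absolute abundances. The closest positive result that we know concerns deterministic dynamics: time series of relative abundances determine relative interaction strengths in the Lotka--Volterra model \cite{Remien21}.

We identify the full DAG over absolute expression levels from one observational distribution with no information on scale. The proof uses three classical tools: identifiability of Poisson mixtures \cite{Teicher61}, the correspondence between asymptotic expansions and singularities of Mellin transforms \cite{Flajolet95}, and Lagrange inversion \cite{Gessel16}.

\section{Negative Binomial Model}

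Consider $p\ge2$ genes and a patient label $P\in\{1,\dots,q\}$. As in \cite{Strobl23}, the latent expression levels of patient $k$ obey
\begin{equation}\label{eq:sem}
\Xt_i=\exp\big(\ell_i(\Xt)\big)E_i,\qquad \ell_i(z)=\sum_j\beta_{ji}z_j,\qquad E_i\sim\Gamma(r_i,\lambda_{ki}).
\end{equation}
The errors are independent given $P$, with shapes $r_i>0$ and rates $\lambda_{ki}>0$. The edge $j\to i$ is present exactly when $\beta_{ji}\ne0$, and the graph is acyclic. We write $\theta=(\beta,r,\lambda)$. The offsets $\gamma$ of \cite{Strobl23} are given by $\lambda_{ki}=r_ie^{-\gamma_{ki}}$.

An \textit{efficiency} is any random variable $C\in(0,\infty)$, with any conditional law given $(\Xt,P)$. Given $(\Xt,C,P)$, the counts are independent with
\[
X_i\sim\textnormal{Pois}(C\Xt_i).
\]
We observe only $(X,P)$.

\begin{definition}
Two parameter values are \textnormal{equivalent} if they generate the same law of $X$ given $P$ for some choice of an efficiency for each.
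\end{definition}

Some equivalences are unavoidable. We call $\theta'$ a \textit{rescaling} of $\theta$ if $r'=r$ and there are $\alpha_1,\dots,\alpha_q>0$ with
\[
\beta'=\alpha_k\beta,\qquad \lambda'_{k\cdot}=\alpha_k\lambda_{k\cdot}\qquad\text{for all }k.
\]
Rescaling changes the unit of expression from $\Xt$ to $\Xt/\alpha_k$, and the efficiency $\alpha_kC$ undoes the change. All $\alpha_k$ coincide when $\beta\neq0$.

\section{Relative Expression}

\subsection{Removing the Efficiency}

Let $|z|=\sum_iz_i$ for a positive vector $z$, and let $U=\Xt/|\Xt|$ denote the relative expression levels.

\begin{proposition}\label{prop:red}
(Reduction) Two parameter values are equivalent if and only if they give the same law of $U$ for every patient. Moreover, if the laws of $X$ in a sequence of models converge to the law of $X$ in another model, then the laws of $U$ converge weakly to the law of $U$ in that model.
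\end{proposition}
\begin{proof}
Fix a patient and put $Y=C\Xt$, so that $U=Y/|Y|$. For $s\in[0,1]^p$ we have $\E\prod_i(1-s_i)^{X_i}=\E e^{-s\cdot Y}$. A Laplace transform is determined by its values on an open set, so the law of $X$ determines the laws of $Y$ and $U$. This step only uses positivity of $Y$.

Along a convergent sequence, the Laplace transforms converge on $[0,1]^p$. The bound $\mathbb P(|Y|>1/\eps)\le(1-\E e^{-\eps|Y|})/(1-e^{-1})$ gives tightness. Hence the laws of $Y$ converge, and so do those of $U$.

Finally, suppose that $U$ and $U'$ have the same law. Given $\Xt'$, draw $V$ from the conditional law of $|Y|$ given $U$, evaluated at $U'$. The efficiency $C'=V/|\Xt'|$ makes $C'\Xt'$ equal in law to $Y$.
\end{proof}

We now fix a patient and drop the index $k$. Define
\[
R=\sum_ir_i,\qquad c_j=\sum_i\beta_{ji}r_i,\qquad d_j=c_j+\lambda_j,\qquad
\Phi(z)=c\cdot z+\sum_i\lambda_iz_ie^{-\ell_i(z)}.
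\]
By \eqref{eq:sem}, the density of $\ln\Xt$ at $\ln z$ is $F(z)=Ke^{-\Phi(z)}\prod_iz_i^{r_i}$, where $K=\prod_i\lambda_i^{r_i}/\Gamma(r_i)$. The log-ratios $\ln(\Xt_j/\Xt_1)$, $j\geq 2$, thus have joint density
\begin{equation}\label{eq:g}
g(u)=\int_0^\infty F(tu)\frac{dt}{t}=K\prod_iu_i^{r_i}\int_0^\infty t^{R-1}e^{-\Phi(tu)}\,dt
\end{equation}
at the log-ratios of $u\in(0,\infty)^p$.

The function $F$ is a product of the bounded factors $w_i^{r_i}e^{-w_i}/\Gamma(r_i)$, where $w_i=\lambda_iz_ie^{-\ell_i(z)}$. The factor of any root supplies a locally uniform integrable bound in \eqref{eq:g}, so $g$ is continuous. Equivalent parameter values therefore have the same $g$ everywhere.

\subsection{Cells Dominated by One Gene}

The ratios carry causal information already with two genes. If $1\to2$, then for $s$ near zero,
\[
\E(\Xt_2/\Xt_1)^s=\frac{\Gamma(r_1-s)\Gamma(r_2+s)}{\Gamma(r_1)\Gamma(r_2)}\Big(\frac{\lambda_1}{\lambda_2}\Big)^s\Big(1-\frac{\beta_{12}s}{\lambda_1}\Big)^{s-r_1}.
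\]
The gamma errors create poles, while the edge creates a branch point. We have no such closed form for general graphs, so we study $g$ where one gene dominates the others.

Let $e_b$ be the $b$th unit vector. A \textit{direction at $b$} is a vector $v$ with $v_b=0$ and all other entries positive. Call a continuous function $f$ on $(0,\infty)$ \textit{regular} if there are real numbers $\rho,f_0,f_1,\dots$ such that, for every $N$,
\[
f(\eps)=\sum_{n<N}f_n\eps^{\rho+n}+O(\eps^{\rho+N})\qquad\text{as }\eps\downarrow0.
\]
We then write $f(\eps)\sim\sum_nf_n\eps^{\rho+n}$. The symbol $[x^n]$ extracts the $n$th Taylor coefficient at $x=0$.

\begin{proposition}\label{prop:exp}
(Expansion) Let $v$ be a direction at $b$. The function $\eps\mapsto g(e_b+\eps v)$ fails to be regular exactly when one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $b$ has a negative outgoing edge;
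\item $b$ is terminal, $\ell_b(v)>0$, and $\ell_i(v)\ge0$ for all $i$.
\end{enumerate}
In all other cases $d_b>0$ and
\begin{equation}\label{eq:exp}
g(e_b+\eps v)\sim \frac{K\,\Gamma(R)}{d_b^{R}}\prod_{j\ne b}(\eps v_j)^{r_j}\sum_{n\ge0}h_n(v)\eps^n,
\end{equation}
where the $h_n$ are the homogeneous polynomials
\begin{equation}\label{eq:h}
h_n(v)=\frac{d_b^R}{\Gamma(R)}\int_0^\infty t^{R+n-1}\,[x^n]e^{-\Phi(te_b+xv)}\,dt,\qquad h_0=1.
\end{equation}
\end{proposition}
\noindent The Appendix contains this proof and the other long ones. Regularity is a property of $g$ alone. Whenever \eqref{eq:exp} is valid in one model, it is therefore valid in every equivalent model. This lets us compare two models without knowing that they share a causal order.

\section{Causal Inference}

\subsection{Parameter Identification}

There is one equivalence besides rescaling.

\begin{definition}
The value $\theta$ is a \textnormal{balanced star} if there are a vertex $a$ and numbers $\beta_*,\tau>0$ such that:
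\begin{enumerate}
\item the edges are exactly $a\to j$ for all $j\ne a$, each with weight $\beta_*$;
\item $\lambda_{ka}=\tau\beta_*$ for every patient $k$;
\item $r_a\in\{\tau,\tau+1\}$.
\end{enumerate}
Its \textnormal{twin} uses the other of these two values of $r_a$ and keeps all remaining entries of $(\beta,r,\lambda)$.
\end{definition}

\begin{theorem}\label{thm:id}
(Identifiability) Let $p\ge2$. Then $\theta'$ is equivalent to $\theta$ if and only if either $\theta'$ is a rescaling of $\theta$, or $\theta$ is a balanced star and $\theta'$ is a rescaling of its twin. In particular, the law of $X$ given $P$ always determines the signed graph.
\end{theorem}

The theorem lists all equivalences, so no method can learn more about $\theta$ without information on $C$. It has three further consequences:
\begin{enumerate}
\item \textit{Observed efficiencies.} If $C$ is observed, the Laplace transform argument applied conditionally on $C$ gives the law of $\Xt$. The gamma law of a root then forces $\alpha_k=1$ and excludes the twin. We thus recover the exact identifiability of $(\beta,r,\gamma)$ in \cite[Theorem 1]{Strobl23}.
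\item \textit{Comparisons between patients.} If $\beta\ne0$ and $\theta$ is not a balanced star, a single unknown unit serves all patients. The absolute differences $\gamma_{ki}-\gamma_{k'i}$ are then identified without spike-ins.
\item \textit{Gene-specific biases.} Suppose that $X_i$ has Poisson mean $C\kappa_i\Xt_i$ for unknown constants $\kappa_i>0$. The variables $\kappa_i\Xt_i$ obey \eqref{eq:sem} with the same signed graph, which therefore remains identified.
\end{enumerate}
Some restriction on the error laws is necessary. For $1\to2$ we have $\Xt_2/\Xt_1=E_2/(E_1e^{-\beta_{12}E_1})$, and an edgeless model with unrestricted errors reproduces this ratio.

\subsection{Parameter Estimation}

Suppose that we have at least $n$ independent and identically distributed cells from each patient. Let $\widehat\pi_k$ be the empirical probability mass function of $X$ in patient $k$. Call a parameter value \textit{feasible} if, with some efficiency, it generates mass functions $\pi_k$ such that
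\[
\max_k\sup_x|\pi_k(x)-\widehat\pi_k(x)|\le n^{-1/4}.
\]
Let $\Theta_m$ be the set of parameter values whose non-zero entries all have magnitude in $[1/m,m]$. This set is compact, and the signed graph is locally constant on it. The estimator $\widehat\theta$ is any feasible point of the first $\Theta_m$, $m=1,2,\dots$, that contains one. It is arbitrary if no feasible point exists.

\begin{theorem}\label{thm:est}
(Consistency) Fix the true $\theta$, the true efficiency and $\eps>0$. For all sufficiently large $n$, the following holds with probability at least $1-2qe^{-\sqrt n/2}$: the estimate $\widehat\theta$ has the true signed graph and lies within $\eps$ of a value equivalent to $\theta$.
\end{theorem}
\begin{proof}
Enumerate the count vectors by the integers. An empirical distribution function based on $n$ samples has uniform error above $\delta$ with probability at most $2e^{-2n\delta^2}$ \cite{Massart90}. Taking $\delta=n^{-1/4}/2$ shows that the true mass functions meet the feasibility bound with the stated probability. Choose $m$ with $\theta\in\Theta_m$. On that event, $\widehat\theta$ lies in $\Theta_m$ and generates mass functions within $2n^{-1/4}$ of the true ones.

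If the conclusion failed for infinitely many $n$, there would be a sequence $\theta_l\in\Theta_m$ that violates it and generates count laws converging to the true ones. Pass to a subsequence with $\theta_l\to\theta_*\in\Theta_m$. The density $F$ is pointwise continuous in the parameters, so the law of $U$ is continuous in them by Scheff\'e's lemma. Proposition \ref{prop:red} shows that $\theta_*$ is equivalent to $\theta$. It has the true signed graph by Theorem \ref{thm:id}. So $\theta_l$ satisfies the conclusion for large $l$, a contradiction.
\end{proof}

\subsection{Root Causal Contributions}

Following \cite{Strobl23}, we add a binary diagnosis $D$ with
\[
\mathbb P(D=1\mid\Xt,P=k)=\sigma(\beta_{\cdot D}\cdot\Xt+\gamma_{kD}),\qquad\sigma(x)=1/(1+e^{-x}).
\]
The efficiency may now depend on $D$ too, and the Poisson model holds given $(\Xt,C,P,D)$. Write the log odds for patient $k$ as a function $f^k(E)$ of the errors. Let $S_i^k$ be the Shapley value of $E_i$ in the game $W\mapsto\E(f^k(E)\mid E_W,P=k)$, where $W\subseteq\{1,\dots,p\}$. The \textit{root causal contribution} of gene $i$ is $\Upsilon_i^k=\E(S_i^k\mid D=1,P=k)$, whenever these expectations exist \cite{Strobl23,Lundberg17}.

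\begin{theorem}\label{thm:root}
(Root causes) Assume that $\beta\ne0$ and that $\theta$ is not a balanced star. Then the law of $(X,D)$ given $P$ determines $r$ and $\gamma_{\cdot D}$ exactly, and $(\beta,\lambda,\beta_{\cdot D})$ up to one common positive factor. It therefore determines every $\Upsilon_i^k$ exactly.
\end{theorem}

We cannot drop the condition $\beta\ne0$. Take one patient and $\beta=0$. Then $T=\sum_i\lambda_i\Xt_i$ is independent of $U$ by the usual gamma--Dirichlet decomposition. With $C=1/|\Xt|$, a diagnosis with log odds $T$ is independent of $X$. It cannot be distinguished from a diagnosis with suitable constant log odds. Yet all contributions are positive in the first model and zero in the second.

\section{Conclusion}

The negative binomial causal model does not need measured efficiencies. The counts always determine its signed graph, and Theorem \ref{thm:id} describes all remaining ambiguity in its parameters. Root causal contributions are also identified under the two conditions of Theorem \ref{thm:root}; we have not settled whether they are identified for balanced stars.

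Our results are theoretical. We report no experiments, we do not claim that the estimator is computationally efficient, and the required sample size in Theorem \ref{thm:est} is not explicit. A practical estimator with explicit rates is the natural next step.

\appendix
\section{Appendix}

We work with one patient unless stated otherwise. Primes mark a second model and never denote derivatives. The symbols $M,M_1,M_2,\dots$ are positive constants that may depend on the model and on $v$; the value of $M$ may change between lines. We write $(R)_n=\Gamma(R+n)/\Gamma(R)$. For $v_b=0$ we will repeatedly use
\begin{equation}\label{eq:phi}
\Phi(te_b+xv)=c_bt+\lambda_bte^{-x\ell_b(v)}+x\,c\cdot v+x\sum_{i\ne b}\lambda_iv_ie^{-\beta_{bi}t-x\ell_i(v)}.
\end{equation}

\subsection{Proposition \ref{prop:exp}}

Fix any $\eps_0>0$ and let $\mathcal Mf(s)=\int_0^{\eps_0}\eps^{s-1}f(\eps)\,d\eps$. If $f$ is regular, then $\mathcal Mf$ converges for large $\re s$ and extends meromorphically to $\mathbb C$. Indeed, the $n$th term of the expansion integrates to $f_n\eps_0^{s+\rho+n}/(s+\rho+n)$, and the remainder after $N$ terms gives a function holomorphic on $\re s>-\rho-N$. We will rule out regularity by finding a branch point.

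\begin{lemma}\label{lem:branch}
Let $\mu,t_0>0$, $\zeta\in\mathbb R$ and $s_0=-\zeta/\mu$. Neither of the functions
\[
B_\pm(s)=\int_{t_0}^\infty t^{R\pm s-1}e^{-(\zeta+\mu s)t}\,dt,\qquad\re s>s_0,
\]
extends meromorphically to a neighborhood of $s_0$.
\end{lemma}
\begin{proof}
For $\re y>0$ we have
\[
\int_{t_0}^\infty t^{\rho-1}e^{-yt}\,dt=\Gamma(\rho)y^{-\rho}-\sum_{l\ge0}\frac{(-y)^lt_0^{\rho+l}}{l!\,(\rho+l)}.
\]
This holds for $\re\rho>0$ by termwise integration over $(0,t_0)$, and then meromorphically in $\rho$. Put $\rho=R\pm s$ and $y=\zeta+\mu s$. The series is meromorphic in $s$ on $\mathbb C$. An extension of $B_\pm$ would thus make $(\zeta+\mu s)^{-(R\pm s)}$ meromorphic near $s_0$. The same would hold for its logarithmic derivative, which is $\mp\ln(\zeta+\mu s)$ plus a rational function. But the logarithm is not meromorphic at zero.
\end{proof}

The next lemma includes a weight, which we will need for Theorem \ref{thm:root}. Call a bounded smooth function $\omega(t,x)$ on $[0,\infty)^2$ \textit{admissible} if there are $\kappa\ne0$, $\nu\ge0$ and $\delta_0>0$ such that:
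\begin{enumerate}[label=(W\arabic*)]
\item $|\omega(t,x)|\le Me^{-\nu t+Mx}$ for all $t,x\ge0$;
\item for large $t$, the function $\omega(t,\cdot)$ extends holomorphically to $|x|<\delta_0$, where it equals $\kappa e^{-\nu t}\big(1+O(|x|+e^{-\delta_0t})\big)$ uniformly.
\end{enumerate}
The constant $\omega=1$ is admissible.

\begin{lemma}\label{lem:neg}
Let $b$ have a negative outgoing edge, let $v$ be a direction at $b$, and let $\omega$ be admissible. Then the following function is not regular:
\[
f(\eps)=\int_0^\infty t^{R-1}e^{-\Phi(te_b+\eps tv)}\omega(t,\eps t)\,dt.
\]
\end{lemma}
\begin{proof}
Let $\mu=\max_i(-\beta_{bi})>0$, and let $\Lambda>0$ be the sum of $\lambda_iv_i$ over the maximizers. Let $\mu_1<\mu$ be the largest of zero and the remaining values $-\beta_{bi}$. Put $\delta=\min\{\delta_0,(\mu-\mu_1)/4\}$. With $x=we^{-\mu t}$, define
\[
Q=\Phi(te_b+xv)-d_bt,\qquad \Psi(t,w)=e^{\nu t-Q}\omega(t,x).
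\]
We establish two estimates for $t\ge t_0$, where $t_0$ is a large constant.

First let $w$ be complex with $|w|\le e^{\delta t}$. Equation \eqref{eq:phi} gives
\[
Q-\Lambda w=O\big(t|x|+|x|e^{\mu_1t}+|w||x|\big)=O(e^{-\delta t}).
\]
By (W2), the function $\Psi(t,\cdot)$ is holomorphic on this disc and
\begin{equation}\label{eq:local}
\Psi(t,w)=\kappa e^{-\Lambda w}\big(1+O(e^{-\delta t})\big).
\end{equation}

Next let $x\ge0$. In \eqref{eq:phi}, keep one maximizer in the sum and use $e^{-y}-1\ge-y$ in the second term. With $M$ from (W1), this gives $Q-Mx\ge x(M_1e^{\mu t-M_2x}-M_3t)$. Set $\eps_0=\mu/(2M_2)$. For $x\le\eps_0t$ we have $e^{\mu t-M_2x}\ge e^{\mu t/2}$, so
\[
Q-Mx\ge\tfrac12M_1\,xe^{\mu t-M_2x}.
\]
If $x\le1$, then $xe^{\mu t-M_2x}\ge e^{-M_2}w$. If $x\ge1$, then $xe^{\mu t-M_2x}\ge xe^{\mu t/2}\ge\sqrt w$. Hence
\begin{equation}\label{eq:tail}
|\Psi(t,w)|\le Me^{-M_4\sqrt w}\qquad\text{for }1\le w\le\eps_0te^{\mu t}.
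\end{equation}
Enlarge $t_0$ so that also $2<e^{\delta t}\le\eps_0te^{\mu t}$ for $t\ge t_0$.

The part of $f$ coming from $t\le t_0$ is smooth on $[0,\eps_0]$, hence regular. In the other part, substitute $w=\eps te^{\mu t}$. For large $\re s$, Fubini's theorem shows that its Mellin transform is
\begin{equation}\label{eq:mel}
\int_{t_0}^\infty t^{R-s-1}e^{-(d_b+\nu+\mu s)t}\Big[\kappa\Lambda^{-s}\Gamma(s)+\int_0^\infty w^{s-1}\Xi(t,w)\,dw\Big]dt,
\end{equation}
where $\Xi(t,w)=\Psi(t,w)\mathbf 1\{w\le\eps_0te^{\mu t}\}-\kappa e^{-\Lambda w}$.

By \eqref{eq:local} and Cauchy's estimate, the Taylor coefficients of $\Xi$ at $w=0$ satisfy $|\Xi_l(t)|\le M2^{-l}e^{-\delta t}$. For $w\ge1$ we have $|\Xi|\le Me^{-\delta t}we^{-M_5\sqrt w}$; use \eqref{eq:local} when $w\le e^{\delta t}$ and \eqref{eq:tail} otherwise. The inner integral in \eqref{eq:mel} thus equals
\[
\sum_{l\ge0}\frac{\Xi_l(t)}{s+l}+\int_1^\infty w^{s-1}\Xi(t,w)\,dw.
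\]
After division by $\Gamma(s)$, this expression is entire in $s$ and is $O(e^{-\delta t})$ locally uniformly in $s$.

Take $\zeta=d_b+\nu$ in Lemma \ref{lem:branch}. We have shown that $\mathcal Mf$ equals $\kappa\Lambda^{-s}\Gamma(s)B_-(s)$ plus a function meromorphic on $\re s>s_0-\delta/\mu$. So $\mathcal Mf$ has no meromorphic extension to $\mathbb C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
By \eqref{eq:g}, it suffices to study $H(\eps)=\int_0^\infty t^{R-1}e^{-\Phi(te_b+\eps tv)}dt$. Lemma \ref{lem:neg} with $\omega=1$ covers case (a). Assume from now on that $\beta_{bi}\ge0$ for all $i$. Then $c_b\ge0$ and $d_b>0$. Write $H=H_1+H_2$, where $H_1$ integrates over $t\le1/\eps$ and $H_2$ over $t>1/\eps$.

For $0\le x\le1$, expression \eqref{eq:phi} is at least $M_1t-M_2$, and each of its $x$-derivatives is $O(1+t)$. Thus $\partial_x^Ne^{-\Phi(te_b+xv)}=O((1+t)^Ne^{-M_1t})$ for each $N$. Apply Taylor's theorem at $x=0$, set $x=\eps t$, and integrate. The remainder is $O(\eps^N)$, and extending each coefficient integral from $1/\eps$ to infinity costs an exponentially small amount. Hence
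\[
H_1(\eps)\sim\Gamma(R)d_b^{-R}\sum_nh_n(v)\eps^n.
\]
The expression $[x^n]e^{-\Phi(te_b+xv)}$ is a homogeneous polynomial in $v$ with coefficients $O((1+t)^ne^{-d_bt})$. So $h_n$ is a homogeneous polynomial, and \eqref{eq:h} is valid for every $v$ with $v_b=0$.

We turn to $H_2$. If $b$ is not terminal, then $c_b>0$ and $\Phi\ge(c_b-M\eps)t$. If $b$ is terminal and $\ell_b(v)\le0$, then $\Phi\ge(\lambda_b-M\eps)t$. In both cases $H_2$ is exponentially small, which proves \eqref{eq:exp}.

It remains to treat terminal $b$ with $\mu=\ell_b(v)>0$. Substituting $x=\eps t$ gives
\[
f(\eps):=\eps^RH_2(\eps)=\int_1^\infty x^{R-1}\exp\big(-\lambda_bxe^{-\mu x}/\eps\big)e^{-\Phi(xv)}\,dx.
\]
If some $\ell_i(v)<0$, then $e^{-\Phi(xv)}$ decays faster than every exponential in $x$. The inequality $e^{-y}\le N!\,y^{-N}$ yields $f(\eps)=O(\eps^N)$ for all $N$, and \eqref{eq:exp} follows again.

Otherwise we are in case (b). Here $e^{-\Phi(xv)}=e^{-\zeta x}(1+O(e^{-\delta x}))$ for some $\delta>0$, with
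\[
\zeta=\sum_ir_i\ell_i(v)+\sum_{i:\,\ell_i(v)=0}\lambda_iv_i>0.
\]
For $s_0=-\zeta/\mu<\re s<0$, Fubini's theorem gives
\[
\int_0^\infty\eps^{s-1}f(\eps)\,d\eps=\Gamma(-s)\lambda_b^s\int_1^\infty x^{R+s-1}e^{-\mu sx-\Phi(xv)}\,dx.
\]
The right side is $\Gamma(-s)\lambda_b^sB_+(s)$ plus a function holomorphic near $s_0$. Since $f$ is bounded, the part of the left side with $\eps>\eps_0$ is holomorphic on $\re s<0$. So $\mathcal Mf$ is holomorphic on $\re s>s_0$ and, by Lemma \ref{lem:branch}, has no meromorphic extension to $s_0$. If $H$ were regular, then $f=\eps^RH-\eps^RH_1$ would be a difference of regular functions and such an extension would exist.
\end{proof}

\subsection{Theorem \ref{thm:id}}

Suppose that $b$ has no negative outgoing edge. For $j\ne b$, define the formal power series
\[
A_{bj}(x)=\sum_{n\geq 0}h_n(e_j)x^n.
\]
Rescaling by $\alpha$ multiplies $\beta,\lambda,c,d$ by $\alpha$ and replaces $\Phi(z)$ by $\Phi(\alpha z)$. It leaves every $h_n$ unchanged, so we may normalize $d_b=1$.

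\begin{lemma}\label{lem:axis}
Suppose that $b$ has no negative outgoing edge and $d_b=1$.
\begin{enumerate}
\item If $j$ is not adjacent to $b$, then $A_{bj}(x)=(1+d_jx)^{-R}$.
\item If $j\to b$, then $A_{bj}$ has radius of convergence zero.
\item If $b\to j$, then $A_{bj}$ converges near zero and is not of the form $(1+dx)^{-\rho}$ with $d\in\mathbb R$, $\rho>0$. Among models with $b\to j$, it determines $c_j$, $\lambda_j$ and $\beta_{bj}$. Two such models with the same series and $R<R'$ must have $c_j=0$, $R=1/\beta_{bj}$ and $R'=R+1$.
\end{enumerate}
In particular, $A_{bj}$ determines which of the three relations holds.
\end{lemma}
\begin{proof}
(1) Here $\Phi(te_b+xe_j)=t+d_jx$, so $h_n(e_j)=(R)_n(-d_j)^n/n!$.

\medskip\noindent(2) Here $\Phi(te_b+xe_j)=t\chi(x)+d_jx$, where $\chi(x)=c_b+\lambda_be^{-\beta_{jb}x}$ and $\chi(0)=1$. Cauchy's formula on a small circle lets us integrate over $t$ first in \eqref{eq:h}:
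\[
h_n(e_j)=(R)_n\,[x^n]\,e^{-d_jx}\chi(x)^{-R-n}.
\]
Suppose that $A_{bj}$ has a positive radius of convergence. Then $G(w)=\sum_nh_n(e_j)w^n/(R)_n$ is entire.

Lagrange inversion \cite{Gessel16} states that, for $\varphi$ and $\chi$ holomorphic near zero with $\chi(0)\neq0$,
\[
\sum_{n\ge0}w^n[x^n]\big(\varphi\chi^{-n}\big)=\frac{\varphi(x)\chi(x)}{\partial_x(x\chi(x))}\qquad\text{at }w=x\chi(x)
\]
for $x$ near zero. Take $\varphi=e^{-d_jx}\chi^{-R}$. Then the entire function
\[
L(x)=e^{d_jx}\,G(x\chi(x))\,\partial_x(x\chi(x))
\]
equals $\chi^{1-R}$ near zero. It therefore solves $\chi\,\partial_xL=(1-R)(\partial_x\chi)L$ on all of $\mathbb C$.

The function $\partial_x(x\chi)=c_b+\lambda_b(1-\beta_{jb}x)e^{-\beta_{jb}x}$ has a complex zero $x_0$. Otherwise Hadamard's factorization theorem would make it the exponential of an affine function, contradicting the linear independence of the functions $x^le^{\rho x}$. Moreover $\chi(x_0)\ne0$. If not, then $x_0\,\partial_x\chi(x_0)=0$, which forces $x_0=0$, whereas $\chi(0)=1$. Thus $L$ vanishes at a non-singular point of its first order linear equation. This gives $L\equiv0$ and contradicts $L(0)=1$.

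\medskip\noindent(3) Write $\mu=\beta_{bj}>0$. Here $\Phi(te_b+xe_j)=t+x(c_j+\lambda_je^{-\mu t})$. Hence $h_n(e_j)=\E(-W)^n/n!$, where $W=T(c_j+\lambda_je^{-\mu T})$ and $T\sim\Gamma(R,1)$. Since $|W|\le MT$, the series converges near zero to
\begin{equation}\label{eq:child}
\E e^{-xW}=\sum_{l\ge0}\frac{(R)_l}{l!}(-\lambda_jx)^l(1+l\mu+c_jx)^{-R-l}.
\end{equation}

Suppose first that $c_j\ne0$. On any compact set, the $l$th term is $O((M/l)^l)$ for large $l$. So the terms with $l\ge l_0$ have a holomorphic sum on $|x|<(1+l_0\mu)/|c_j|$. The only singularity of $A_{bj}$ on its circle of convergence is therefore $-1/c_j$, where it blows up with order $R$. This determines $c_j$ and $R$. Now subtract $(1+c_jx)^{-R}$. The only singularity of the remainder on its circle of convergence is $-(1+\mu)/c_j$, which determines $\mu$. Its linear coefficient $-R\lambda_j(1+\mu)^{-R-1}$ then determines $\lambda_j$. The remainder is non-zero, so $A_{bj}$ is not of the form $(1+dx)^{-\rho}$.

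Suppose next that $c_j=0$. Then $W$ is bounded and positive, so $A_{bj}$ is entire and non-constant. This separates the present case from $c_j\ne0$ and from every $(1+dx)^{-\rho}$. The moments of $W$ determine its law, and hence
\[
\E W^s=\lambda_j^s\,\frac{\Gamma(R+s)}{\Gamma(R)}(1+\mu s)^{-R-s},\qquad s>0.
\]
With $\tau_0=1/\mu$, the second derivative of the logarithm of this function is
\[
\sum_{l\ge0}\frac1{(s+R+l)^2}-\frac1{s+\tau_0}+\frac{R-\tau_0}{(s+\tau_0)^2}.
\]
This expression is meromorphic on $\mathbb C$, and $-\tau_0$ is its only pole with non-zero residue. So $\mu$ is determined. The essential supremum $\lambda_j/(e\mu)$ of $W$ then determines $\lambda_j$. Finally, if $R<R'$ give the same series, then
\[
\sum_{l\ge0}\frac1{(s+R+l)^2}-\sum_{l\ge0}\frac1{(s+R'+l)^2}=\frac{R'-R}{(s+\tau_0)^2}.
\]
The left side has a double pole with coefficient one at $-R$. Hence $R=\tau_0$ and $R'-R=1$.
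\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
\textit{Sufficiency.} Rescaling does not change $U$. In a balanced star, $\Xt_j/\Xt_a=E_j/V$ for all $j\ne a$, where $V=E_ae^{-\beta_*E_a}$. The variable $V$ is bounded, with moments
\[
\E V^n=(r_a)_n\,\lambda_a^{r_a}(\lambda_a+n\beta_*)^{-r_a-n}.
\]
Changing $r_a$ from $\tau$ to $\tau+1$ multiplies this moment by $\frac{\tau+n}{\tau}\cdot\frac{\lambda_a}{\lambda_a+n\beta_*}$, which equals one because $\lambda_a=\tau\beta_*$. So twins have the same law of $V$, and hence of $U$. Proposition \ref{prop:red} gives equivalence.

\medskip\noindent\textit{Necessity.} Fix a patient and assume $g=g'$. Suppose that $g(e_b+\eps v)$ is regular for all $v$ in a non-empty open set of directions at $b$. By Proposition \ref{prop:exp}, $b$ has no negative outgoing edge in either model, and \eqref{eq:exp} holds in both. Comparing the leading terms as functions of $v$, and then the later terms, gives
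\begin{equation}\label{eq:match}
r_j=r_j'\quad(j\ne b),\qquad h_n=h_n'\quad(n\ge0).
\end{equation}
The second identity holds between polynomials, so $A_{bj}=A'_{bj}$. By Lemma \ref{lem:axis}, $b$ has the same parents and the same children in both models. We now distinguish two cases.

\medskip\noindent\textit{Case 1: some model has a negative edge or an isolated vertex.} By symmetry, let it be the first. If it has an isolated vertex $b$, then every direction at $b$ gives a regular function. If instead $\beta_{ji}<0$, let $b$ be any terminal vertex. Then $j\ne b$, and all directions near $e_j$ have $\ell_i(v)<0$, so they give regular functions. Either way, \eqref{eq:match} holds at a vertex $b$ that is terminal in both models.

Rescale both models so that $d_b=\lambda_b=1$. Then $\Phi(te_b+xv)=te^{-x\ell_b(v)}+\Phi(xv)$. Integrating over $t$ in \eqref{eq:h} gives
\begin{equation}\label{eq:sink}
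h_n(v)=(R)_n\,[x^n]\exp\big((R+n)x\ell_b(v)-\Phi(xv)\big).
\end{equation}
In particular, $h_n(e_j)=(R)_n\big((R+n)\beta_{jb}-d_j\big)^n/n!$. For odd $n$, take real $n$th roots in $h_n(e_j)=h_n'(e_j)$:
\begin{equation}\label{eq:roots}
(R+n)\beta_{jb}-d_j=\rho_n\big((R'+n)\beta'_{jb}-d'_j\big),
\end{equation}
where Stirling's formula gives
\[
\rho_n=\Big(\frac{(R')_n}{(R)_n}\Big)^{1/n}=1+(R'-R)\frac{\ln n}{n}+O(1/n).
\]
Dividing \eqref{eq:roots} by $n$ and letting $n\to\infty$ shows that $\beta_{jb}=\beta'_{jb}$ for all $j$.

We next show $R=R'$. If $b$ has a parent $j$, then \eqref{eq:roots} gives $(R'-R)\beta_{jb}\ln n=O(1)$, as required. Otherwise $b$ is isolated, and the first model has another terminal vertex $j$ because $p\ge2$. Then $d_j=\lambda_j>0$, and \eqref{eq:roots} reads $d_j=\rho_nd_j'$. Letting $n\to\infty$ gives $d_j=d_j'$, and $n=1$ gives $R=R'$. Together with \eqref{eq:match}, we get $r=r'$.

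By \eqref{eq:sink}, $h_n(v)$ equals $-(R)_n[x^n]\Phi(xv)$ plus an expression in $R$, $\ell_b(v)$ and the lower Taylor coefficients of $\Phi(xv)$. Induction on $n$ shows that the entire functions $\Phi$ and $\Phi'$ agree on $\{z_b=0\}$. They then agree everywhere, since $\ell_b=\ell_b'$.

For $i\ne j$ and $n\ge2$, the coefficient of $z_iz_j^n$ in $\Phi$ is $\lambda_i(-\beta_{ji})^n/n!$. The values at $n=2,3$ determine $\beta_{ji}$. So $\beta=\beta'$, and hence $c=c'$. The linear coefficients of $\Phi$ are the $d_j$, so $\lambda=d-c=\lambda'$. The two rescaled models coincide.

\medskip\noindent\textit{Case 2: neither model has a negative edge or an isolated vertex.} By Proposition \ref{prop:exp}, for any direction $v$ the function $g(e_b+\eps v)$ is regular exactly when $b$ is not terminal. The two models thus have the same non-terminal vertices, and \eqref{eq:match} holds at each of them. Every edge leaves such a vertex, so the graphs agree.

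Choose a root $a$. It is not terminal. Rescale both models so that $d_a=1$. If $j$ is a child of $a$, then Lemma \ref{lem:axis}(3) gives $d_j=d_j'$. Any other $j\neq a$ is not adjacent to $a$, so $(1+d_jx)^{-R}=(1+d_j'x)^{-R'}$. Since $d_j>0$, this gives both $d_j=d_j'$ and $R=R'$. Hence $d=d'$.

For any edge $b\to j$, apply Lemma \ref{lem:axis}(3) after a temporary rescaling by $1/d_b$. It gives $\beta_{bj}/d_b=\beta'_{bj}/d_b$, so $\beta=\beta'$. The shapes agree away from $a$ by \eqref{eq:match}. The vector $c$ does not involve $r_a$, because $a$ is a root. Therefore $c=c'$ and $\lambda=\lambda'$.

If $R=R'$, the models coincide. Otherwise assume $R<R'$. We saw that a vertex not adjacent to $a$ forces $R=R'$, so every $j\ne a$ is a child of $a$. Lemma \ref{lem:axis}(3) gives $R'=R+1$, as well as $c_j=0$ and $\beta_{aj}=1/R$ for all $j\ne a$. All edges are positive, so $c_j=0$ means that $j$ is terminal. The graph is thus a star with common weight $\beta_*=1/R$. Finally, $1=d_a=\lambda_a+\beta_*(R-r_a)$ gives $\lambda_a=r_a\beta_*$, and $r_a'=r_a+1$. The models are twins with $\tau=r_a$.

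\medskip\noindent\textit{Several patients.} Applying the argument to each patient $k$ gives $\alpha_k>0$ with $\beta'=\alpha_k\beta$ and $\lambda'_{k\cdot}=\alpha_k\lambda_{k\cdot}$. If $r=r'$, this is a rescaling. If $r\ne r'$, the twin alternative holds for every $k$, with the same $a$ and with $\tau=\min(r_a,r_a')$. So $\theta$ is a balanced star and $\theta'$ is a rescaling of its twin.
\end{proof}

\subsection{Theorem \ref{thm:root}}

\begin{lemma}\label{lem:logit}
Let $\Lambda,\mu>0$ and $\eta\in\mathbb R$, and let $\varphi$ be a real affine function. Define
\[
I(y)=\int_0^\infty t^{R-1}\exp\big(-t-\Lambda yte^{-\mu t}\big)\,\sigma\big(\eta+t\varphi(y)\big)\,dt.
\]
Then $I$ is smooth on $\mathbb R$. If $\varphi$ is non-constant and $\varphi(y_0)=0$, the Taylor series of $I$ at $y_0$ has radius of convergence zero. In all other cases $I$ is real analytic at $y_0$.
\end{lemma}
\begin{proof}
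The function $te^{-\mu t}$ is bounded on $t\geq0$, and every derivative of $\sigma$ is bounded on $\mathbb R$. So we may differentiate under the integral. If $\varphi$ is constant, then $I$ is entire. If $\varphi(y_0)\ne0$ and $y$ is complex and near $y_0$, the points $\eta+t\varphi(y)$ lie in a thin sector around a real half-line with vertex $\eta$. The function $\sigma$ is holomorphic and bounded on such a sector, so $I$ is analytic at $y_0$.

Now let $\varphi(y_0+x)=\kappa x$ with $\kappa\ne0$, and put $\sigma_n=[x^n]\sigma(\eta+\kappa x)$. The $n$th Taylor coefficient of $I$ at $y_0$ is
\[
\sum_{l=0}^n\sigma_{n-l}\frac{(-\Lambda)^l}{l!}\int_0^\infty t^{R+n-1}e^{-(1+l\mu)t}\exp(-\Lambda y_0te^{-\mu t})\,dt.
\]
The last factor in the integrand lies between two positive constants. Since $\sigma$ is analytic on $\mathbb R$ and has complex poles, $\rho=\limsup_n|\sigma_n|^{1/n}$ is finite and positive. Choose $\rho_1<\rho<\rho_2$ with $\rho_2/(1+\mu)<\rho_1$. The term $l=0$ has magnitude at least $M_1\rho_1^n\Gamma(R+n)$ for infinitely many $n$. The other terms total at most $M_2\rho_2^n(1+\mu)^{-n}\Gamma(R+n)$. So the coefficients grow faster than every exponential along a subsequence.
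\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}]
Suppose that a second model generates the same law of $(X,D)$ given $P$. By Theorem \ref{thm:id}, one change of units, applied also to $\beta'_{\cdot D}$, makes $\theta'=\theta$. Fix a patient $k$ and write $\xi=\beta_{\cdot D}$ and $\eta=\gamma_{kD}$. We must show that $(\xi,\eta)=(\xi',\eta')$.

Put $L=\xi\cdot z+\eta$, $L'=\xi'\cdot z+\eta'$ and
\begin{equation}\label{eq:delta}
\Delta(z)=\sigma(L)-\sigma(L')=\frac{\sinh((L-L')/2)}{2\cosh(L/2)\cosh(L'/2)}.
\end{equation}
The first step in the proof of Proposition \ref{prop:red}, applied conditionally on $D$, shows that both models have the same law of $(U,D)$. Hence $\E(\Delta(\Xt)\mid U)=0$. The continuity argument given after \eqref{eq:g} yields
\begin{equation}\label{eq:zero}
\int_0^\infty t^{R-1}e^{-\Phi(tu)}\Delta(tu)\,dt=0\qquad\text{for all }u\in(0,\infty)^p.
\end{equation}
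If $\eta=\eta'$, then $\Delta(tu)$ has the sign of $(\xi-\xi')\cdot u$ for every $t>0$, so $\xi=\xi'$. Assume for a contradiction that $\eta\ne\eta'$.

For any $b$ and any direction $v$ at $b$, the weight $\omega(t,x)=\Delta(te_b+xv)$ is admissible with $\nu=(|\xi_b|+|\xi_b'|-|\xi_b-\xi_b'|)/2$. Condition (W1) follows from $|\Delta|\le2\exp((|L-L'|-|L|-|L'|)/2)$. For (W2), consider any of the three hyperbolic factors in \eqref{eq:delta}, and let $\rho$ be the slope of its argument in $t$. For small $\delta_0$, the factor equals a non-zero constant times $e^{|\rho|t}(1+O(|x|+e^{-\delta_0t}))$. When the numerator has slope zero, its constant is non-zero because $\eta\ne\eta'$.

If some vertex $b$ has a negative outgoing edge, then \eqref{eq:zero} contradicts Lemma \ref{lem:neg}, since the zero function is regular.

So all edges are positive. Because $\beta\ne0$, there is an edge $a\to j$ with $j$ terminal. Rescale both models so that $d_a=1$, and put $\mu=\beta_{aj}$ and $\Lambda=\lambda_j$. We have $\Phi(tu)\ge c_au_at$ with $c_a>0$. Dominated convergence thus extends \eqref{eq:zero} to $u=e_a+ye_j$ for $y\ge0$. It states that
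\[
I_1(y)=I_2(y)\qquad(y\ge0),
\]
where $I_1$ and $I_2$ are the integrals of Lemma \ref{lem:logit} with intercepts $\eta,\eta'$ and affine functions $\varphi_1(y)=\xi_a+\xi_jy$, $\varphi_2(y)=\xi_a'+\xi_j'y$. Three situations remain.
\begin{enumerate}
\item Suppose $\xi_j\ne\xi_j'$. Then $\varphi_1(y_1)=\varphi_2(y_1)$ at a unique real $y_1$, and $I_1(y_1)\ne I_2(y_1)$ because $\sigma$ is strictly increasing. Let $y_0$ be the least number such that $I_1=I_2$ on $[y_0,\infty)$. Then $y_0>y_1$, and the two Taylor series agree at $y_0$. If both functions were analytic at $y_0$, equality would extend to the left of $y_0$. So by Lemma \ref{lem:logit} one series diverges, and hence both do. The lemma then gives $\varphi_1(y_0)=\varphi_2(y_0)=0$, which contradicts $y_0\ne y_1$.

\item Suppose $\xi_j=\xi_j'\ne0$. Substitute $t=x/y$. For large $y$, the difference of the two logistic terms is uniformly $O(e^{-|\xi_j|x/2})$. As $y\to\infty$, dominated convergence gives
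\[
0=y^R\big(I_1(y)-I_2(y)\big)\to\int_0^\infty x^{R-1}e^{-\Lambda x}\big[\sigma(\eta+\xi_jx)-\sigma(\eta'+\xi_jx)\big]dx.
\]
The integrand has a fixed non-zero sign, a contradiction.

\item Suppose $\xi_j=\xi_j'=0$. Multiply $I_1-I_2=0$ by $y^{-s-1}$ and integrate over $y>0$. For $-\min(R,1/\mu)<\re s<0$, Fubini's theorem gives
\[
\int_0^\infty t^{R+s-1}e^{-(1+\mu s)t}\Delta(te_a)\,dt=0.
\]
The part over $(0,1)$ extends meromorphically to $\mathbb C$ by Taylor expansion of $e^{-(1+\mu s)t}\Delta(te_a)$ at $t=0$. So the part over $(1,\infty)$ does too. By (W2) at $x=0$, that part is $\kappa B_+(s)$, with $\zeta=1+\nu$, plus a function holomorphic on $\re s>s_0-\delta_0/\mu$. This contradicts Lemma \ref{lem:branch}.
\end{enumerate}
Hence $(\xi,\eta)=(\xi',\eta')$ for every patient.

Finally, a change of units divides each $E_i$ by a constant. It changes neither the log odds, nor $D$, nor the $\sigma$-field generated by any subset of the errors. Every $\Upsilon_i^k$ is therefore the same in both models.
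\end{proof}

\end{document}
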